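# Causal pieces with feedback: factorial growth in recurrent non-leaky spiking neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal pieces measure the expressivity of spiking neural networks in which each neuron fires at most once. Existing counts concern layered networks. We determine the growth of the count under arbitrary connectivity, for non-leaky integrate-and-fire neurons with signed weights and no delays. For large $n$, a recurrent network with $n$ neurons and two inputs can have at least $(n-5)!/3^n$ causal pieces, using weights of $O(\log n)$ bits. This is optimal up to a factor exponential in $n$. Feedback is necessary: a feedforward network with $d\ge2$ inputs has at most $(3d)^{14(n+d)}$ pieces, whatever its depth and skip connections. The additional pieces also improve approximation. Given a reference spike and unrestricted weights, doubling a spike latency on a fixed interval to $L^\infty$ accuracy $\varepsilon$ takes $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ neurons with feedback and $\Theta(\log(1/\varepsilon))$ without.

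## 1 Introduction

In a spiking neural network (SNN) with single-spike coding, the output is produced by a subnetwork that varies with the input. Dold and Petersen [1] call a region on which this subnetwork is constant a *causal piece*. For non-leaky integrate-and-fire (nLIF) networks with $p$ pieces, they prove a lower bound of order $p^{-2}$ on the approximation error. They also observe that causal pieces correspond to routes through a network. This suggests that SNNs could have far more pieces than ReLU networks, where $n$ units allow at most $2^n$ activation patterns.

Two later works study this question for layered networks. Singh, Montúfar and Kutyniok [2] treat positive weights and a linear synaptic response, and construct networks whose piece count is exponential in depth. Dold, Elbrächter and Petersen [3] allow signed weights. For $d$ inputs, $L$ layers and width $w\ge d$, they prove the upper bounds $(w+1)^{2wL}$ and $O(w^{(4L-3)(d-1)})$. At fixed $d$, their layerwise estimate is exponential in the number of neurons, as for ReLU networks. These bounds cover neither skip connections nor feedback, and [1] explicitly leaves recurrent networks outside its scope.

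We show that routes do give more than exponentially many pieces at fixed input dimension, but only if the network has cycles. In the nLIF model with signed weights and no delays, we prove three results:

- With feedback, two inputs suffice for $n!\,e^{-O(n)}$ pieces (Theorem 1). Up to an exponential factor, moving one input spike produces as many firing orders as a rank-order code [4] on $n$ neurons has codewords.
- Without feedback, the maximum is $d^{\Theta(n)}$ for $n>2d\ge4$, even with arbitrary skip connections (Theorem 2).
- For the task of doubling a spike latency, the best $L^\infty$ error with unrestricted weights is $n^{-\Theta(n)}$ with feedback and $e^{-\Theta(n)}$ without (Theorem 3).

That cycles can reduce the size of a memoryless computation was shown for Boolean circuits by Rivest [5] and by Riedel and Bruck [6], whose examples save a constant factor. In our setting, feedback saves a factor of order $\log n$ in the number of neurons.

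Section 2 extends causal pieces to arbitrary connectivity, and Section 3 states the results. All proofs are in the Appendix.

## 2 Methods

We use the neuron model of [1, 7], with the threshold normalised to $1$, and drop the layer structure.

> **Definition 1 (nLIF network).** A network has $d$ inputs and $n$ neurons, together called nodes, and weights $W_{ij}\in\mathbb R$ from nodes $j$ to neurons $i$. The inputs fire at given times in $\mathbb R$. For a synaptic time constant $\tau>0$, neuron $i$ has membrane potential
> $$u_i(t)=\sum_{t_j\le t}W_{ij}\left(1-e^{-(t-t_j)/\tau}\right)$$
> and fires once, at $t_i=\inf\{t:u_i(t)=1\}\in\mathbb R\cup\{\infty\}$. One neuron is the output. The network is *feedforward* if the nodes can be numbered so that $W_{ij}=0$ for $j\ge i$. A *recurrent* network has no such restriction.

Following Mostafa [7], we work with $T=e^{t/\tau}$ and write $z_+=\max(z,0)$. The dynamics become
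$$F_i(T)=\sum_jW_{ij}(T-T_j)_+-T,\qquad T_i=\inf\{T>0:F_i(T)\ge0\}.\tag{1}$$
We call $F_i=T(u_i-1)$ the *potential* of neuron $i$. A spike only affects later times, so (1) has a unique solution even in the presence of cycles (Appendix A.1.1).

> **Definition 2 (Causal piece).** The *causal set* of neuron $i$ is $\mathcal C_i=\{j:W_{ij}\ne0,\ T_j<T_i\}$ if $T_i<\infty$, and is empty otherwise. The *causal subnetwork* consists of the neurons reached from the output by following causal sets backwards, together with their causal sets. For fixed weights, a *causal piece* is a maximal set of inputs with the same causal subnetwork.

A causal subnetwork is always acyclic, since time increases along its edges. On each piece, $T_{\rm out}$ is therefore either infinite or a linear function of $(T_1,\dots,T_d)$.

The *firing order* records which nodes fire and in what order, including ties. It determines the causal subnetwork. Our upper bounds count firing orders, so they also hold for several outputs and for the convention of [1], in which causal sets include synapses of weight zero.

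We write $p_{\rm rec}(n,d)$ and $p_{\rm ff}(n,d)$ for the largest number of causal pieces of a recurrent and of a feedforward network, respectively. Our two main constructions use a *scalar input*: a reference spike at $T_1=1$ and a signal spike at $T_2=1+x$, with $x\in[0,1]$. In ordinary time, these arrive at $0$ and at $t\in[0,\tau\ln2]$.

## 3 Results

### 3.1 Recurrent networks have factorially many causal pieces

A firing order on $N=n+d$ nodes can be described by a permutation, the positions of ties, and one bit saying whether the last group is silent. Hence
$$p_{\rm rec}(n,d)\le2^{n+d}(n+d)!.\tag{2}$$
This bound ignores the dynamics, yet it is nearly attained on a line segment.

> **Theorem 1 (Factorial growth).** For every sufficiently large $n$, there is a recurrent nLIF network with $n$ neurons and scalar input that has at least $(n-5)!/3^n$ causal pieces on $x\in[0,1]$. Its weights lie in $\frac12\mathbb Z$ and have magnitude $n^{O(1)}$. Consequently, for fixed $d\ge2$,
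> $$\ln p_{\rm rec}(n,d)=n\ln n+O(n).$$

The network has three pools of $m\approx n/3$ neurons, which take turns to emit one spike. At each turn, the next digit of $x$ in a large negative base selects the neuron that fires. The identity of that neuron removes the digit from the signal, and the timing of its spike passes the amplified remainder to the next pool. Every choice of one permutation per pool occurs for some $x$ (Appendix A.2.1).

These pieces are visible in the output. There are $(m!)^3$ disjoint intervals on which $T_{\rm out}$ is given by pairwise different affine functions of $x$, each crossing the same level. Any nLIF network computing this function therefore needs at least that many pieces.

### 3.2 Skip connections cannot replace feedback

In a general feedforward network, a neuron may receive input from almost every other neuron, and the depth may be $n$. Applying a layerwise hyperplane count one neuron at a time then gives only $n^{O(dn)}$, which does not improve on (2). The true growth is much slower when $d$ is small.

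> **Theorem 2 (Feedforward bound).** For all $n\ge1$ and $d\ge2$,
> $$(d!)^{\lfloor(n-1)/(2d)\rfloor}\le p_{\rm ff}(n,d)\le(3d)^{14(n+d)}.$$
> In particular, $\ln p_{\rm ff}(n,d)=\Theta(n\ln d)$ for $n>2d$, with absolute constants.

The main content is the upper bound (Appendix A.2.2). In a feedforward network, influence must advance in two orders at once: the order of the wiring and the order of time. We record the firing order in a grid with these two axes, and compress the grid using Helly's theorem, in the manner of generalised linear programming [8]. The lower bound is a folding construction of the kind used in [2, 9]. It shows that the base of the exponential must depend polynomially on $d$.

It follows that a feedforward nLIF network needs $\Omega(n\log n)$ neurons to reproduce the network of Theorem 1.

### 3.3 The additional pieces improve approximation

A large piece count removes an obstruction to approximation, but does not by itself give a small error. We show that the gain is realised for an elementary target. Let $\Phi(t)$ be the output spike time for the scalar input $t$, and let
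$$g(t)=2t+\tau\ln4,\qquad t\in[0,\tau\ln2].$$
The task is to double a latency, with a fixed offset that leaves time to compute. In the variable $T$, the target is $4(1+x)^2$.

> **Theorem 3 (Approximation rates).** Let $E_{\rm rec}(n)$ and $E_{\rm ff}(n)$ be the infimum of $\|\Phi-g\|_{L^\infty([0,\tau\ln2])}$ over recurrent and feedforward nLIF networks, respectively, with $n$ neurons, scalar input and unrestricted real weights. As $n\to\infty$,
> $$E_{\rm rec}(n)=\tau\,e^{-\Theta(n\ln n)},\qquad E_{\rm ff}(n)=\tau\,e^{-\Theta(n)}.$$

Both lower bounds on the error come from counting pieces, through a $p^{-2}$ estimate as in [1, Theorem 1]. For this target, the piece count thus predicts the order of the optimal exponent in both classes.

The feedforward approximation implements Yarotsky's series for the square [10]. The recurrent one must extract $\Omega(\log n)$ bits per neuron, even when the same digit occurs many times. The network of Theorem 1 cannot do this, because a neuron that has signalled a digit is used up. This is the difficulty of reusing a write-once memory [11]. We resolve it by letting each unit represent its *rank among the unused units*, as in a Lehmer code [12]. Lateral weights update these ranks automatically (Appendix A.2.3).

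## 4 Discussion

For a given input, a recurrent single-spike network runs an acyclic computation. Its advantage is that the input chooses the order in which the neurons are used. At fixed input dimension, this freedom raises the logarithm of the maximal piece count from order $n$ to order $n\log n$. Table 1 lists the setting of each result.

**Table 1.** Results for nLIF networks with $n$ neurons, signed weights and no delays.

| | Feedforward, any skip connections | Recurrent |
|---|---|---|
| Maximal number of pieces, fixed $d\ge2$ | $e^{\Theta(n)}$ | $n!\,e^{\pm O(n)}$ |
| Maximal number of pieces, $2\le d<n/2$ | $d^{\Theta(n)}$ | $n^{\Theta(n)}$ |
| Neurons needed to approximate $g$ to $L^\infty$ error $\varepsilon$ | $\Theta\left(\log\frac1\varepsilon\right)$ | $\Theta\left(\log\frac1\varepsilon\big/\log\log\frac1\varepsilon\right)$ |

Size here means the number of neurons, which also bounds the number of spikes. Our recurrent networks are dense, and we claim no saving in synapses. All constructions assume exact spike times. The recurrent network of Theorem 3 uses weights that are not polynomially bounded, and its guarantee excludes finitely many inputs, as the $L^\infty$ norm permits.

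Two questions remain open. For $d=2$, what is the correct exponential factor in front of $n!$? And is inhibition necessary for factorial growth at fixed $d$? Both recurrent constructions rely on it to suppress the neurons that lose a race.

## A Technical appendices

### A.1 Methods

#### A.1.1 Spike times in recurrent networks

> **Lemma 1 (Well-posedness).** For every input, (1) has exactly one solution with all $T_i\in(0,\infty]$. On each causal piece, $T_{\rm out}$ is identically infinite or is a linear function of $(T_1,\dots,T_d)$.

*Proof.* Start with the input spikes. For each neuron that has not fired, compute the first zero of the potential generated by the spikes fixed so far. Fix the earliest of these as a spike, and repeat until none is finite. A new spike does not alter any potential up to its own time, so this gives a solution.

If two solutions differ, let $T^*$ be the earliest time at which a neuron fires in one but not in the other. All potentials agree on $(0,T^*]$, which is a contradiction.

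If $T_i<\infty$, then $F_i$ is negative just before $T_i$ and vanishes at $T_i$. Its left slope is therefore positive, and
$$T_i=\frac{\sum_{j\in\mathcal C_i}W_{ij}T_j}{\sum_{j\in\mathcal C_i}W_{ij}-1}.\tag{3}$$
In particular, $\mathcal C_i$ is nonempty. Substituting (3) along the acyclic causal subnetwork proves the second claim. ∎

A self-weight $W_{ii}$ has no effect on spike times. We allow such weights where they simplify formulas.

#### A.1.2 Clocks and windows

Assume scalar input. A neuron whose only synapse has weight $c/(c-1)$ from the reference fires at $T=c$, for any $c>1$. We call it a *clock*. Fixed-time spikes of this kind are commonly used as biases [13].

Consider finitely many disjoint closed intervals in $[2,\infty)$, called *windows*. The last may be unbounded. The *gaps* are the interval from $1$ to the first window and the intervals between consecutive windows. Place clocks at the finite window endpoints and at one interior point of each gap. This takes at most three clocks per window, and neurons with the same windows can share them.

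> **Lemma 2 (Windows).** Let $b$ be affine on each window, let $\lambda\in\mathbb R$, and let $w_j$ be weights from the non-clock neurons. The remaining weights of a neuron can be chosen so that its potential on the windows is
> $$b(T)+\lambda x+\sum_jw_j(T-T_j)_+,\tag{4}$$
> and so that, for all spike times $T_j\ge1$:
>
> 1. if the potential is negative at both ends of a gap, it is negative throughout that gap;
> 2. the potential decreases after the last window.
>
> A continuous, piecewise affine $b$ is also possible, with one further clock per kink.

*Proof.* Give the signal input the weight $-\lambda$. For $T\ge2$, it contributes $\lambda x-\lambda(T-1)$.

The reference, the clocks and the term $-T$ can together produce any continuous function $G$ on $[1,\infty)$ that has $G(1)=-1$ and is piecewise affine with kinks at clock times. Set $G=b+\lambda(T-1)$ on the windows and $G=-M$ at the interior clock of each gap. If the last window is bounded, let $G$ have slope $-M$ after it.

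The other terms have total slope at most $|\lambda|+\sum_j|w_j|$ in absolute value. For large $M$, the potential therefore first decreases and then increases on each gap, and it decreases after the last window. ∎

To verify proposed spike times for such neurons, it suffices to look at the windows. Suppose each potential is negative on its windows up to the proposed spike, which lies in the interior of a window, and vanishes there. For a silent neuron, suppose it is negative on all its windows. Lemma 2 then shows that the proposed times satisfy (1), and Lemma 1 shows that they are the actual spike times.

### A.2 Mathematical proofs

#### A.2.1 Proof of Theorem 1

Let $m$ be large, and set
$$B=m^4,\qquad\Lambda=m^{17},\qquad\eta=1/\Lambda.$$
All constants in $O(\cdot)$ are absolute.

**The network.** There are three pools, indexed by $q$ modulo $3$. Each contains neurons with labels $1,\dots,m$. Pool $1$ also contains the output neuron, with label $m+1$. All these neurons have the single window $[3,\infty)$, with clocks at $2$ and $3$. The network has $3m+3$ neurons in total.

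Write $s=T-3$. Let $\Sigma_q$ be the sum of $(T-T_i)_+$ over pool $q$, and let $D$ be the sum of $\operatorname{label}(i)\,(T-T_i)_+$ over all three pools. Define
$$\Theta_1=\eta^2+s+\Sigma_0-\Sigma_1,\qquad\Theta_2=\eta+\Sigma_1-\Sigma_2,\qquad\Theta_0=1-\eta x+\Sigma_2-\Sigma_0,$$
$$Z_q=B\left[D-\Lambda^2(\Theta_{q-1}-\Lambda\Theta_{q-2})\right].$$
On its window, the neuron with label $j$ in pool $q$ has potential $\Lambda^4f_{q,j}$, where
$$f_{q,j}=\Theta_q-\Lambda\Theta_{q-1}-\eta(D+Z_q)+\eta^2(2jZ_q-j^2\Theta_q).\tag{5}$$
The last term arranges the thresholds of a pool as tangents to a parabola, a geometry also used in low-rank spiking networks [14].

The potential has the form (4), with integer coefficients of size $m^{O(1)}$. In Lemma 2, we can take $M$ to be an integer of size $m^{O(1)}$. All weights are then integers of that size, except for the weight $3/2$ of one clock.

At $s=0$, with no pool spikes, we have
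$$f_{1,j}=-\Lambda+O(B),\qquad f_{2,j}=-B\Lambda^2(1+o(1)),\qquad f_{0,j}=-\eta x-\eta^2j^2(1-\eta x).$$
These are negative, so no pool neuron fires at $s\le0$.

**State variables.** Suppose that the pools emit single spikes in the cyclic order $1,2,0,1,\dots$, at times $s_1<s_2<\cdots$ and with labels $a_1,a_2,\dots$. Put $s_0=0$. On $[s_{k-1},s_k]$, the function $\Theta_k$ has slope $1$ and the other two are constant.

Set $\theta_k=\Theta_k(s_k)$, with initial values $\theta_{-2}=\eta^2$, $\theta_{-1}=\eta$ and $\theta_0=1-\eta x$. For $k\ge0$, define
$$A_k=\sum_{l=1}^ka_l,\qquad y_k=\Lambda^{1-k}(\theta_k-\Lambda\theta_{k-1}),\qquad r_{k+1}=B(A_k-y_k).$$
Then $r_1=Bx$, and
$$\theta_k=\Lambda^k\Big(1+\eta\sum_{l=0}^ky_l\Big),\qquad s_k=(\theta_k+\theta_{k-1}+\theta_{k-2})-(\theta_0+\theta_{-1}+\theta_{-2}).\tag{6}$$
Call $x$ *$k$-good* if exactly $k-1$ pool spikes occur up to and including time $s_{k-1}$, they follow this cyclic pattern, and $|r_l|\le B$ for $1\le l\le k$. Every $x\in[0,1]$ is $1$-good.

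> **Lemma 3 (One turn).** Let $x$ be $k$-good, with $k\le3m+1$. Then the next pool spike occurs at a finite time $s_k$. The neurons firing at that time are those previously silent neurons of pool $k$ whose labels are closest to a number $\tilde r=r_k+O(m^{-5})$. Moreover,
> $$y_k=A_{k-1}+r_k+O(m^{-5}).\tag{7}$$

*Proof.* For $l<k$, we have $A_l=O(m^2)$ and $y_l=A_l-r_{l+1}/B=O(m^2)$. By (6), $\theta_l=\Lambda^l(1+O(m^{-14}))$ and $s_{k-1}=O(\Lambda^{k-1})$.

Continue all potentials beyond $s_{k-1}$ as if no further spike occurred, and put $v=\Theta_k/\Lambda^k$. We have $0\le D(s_{k-1})\le A_{k-1}s_{k-1}$, the slope of $D$ is $A_{k-1}$, and $s-s_{k-1}=\Lambda^kv-\theta_{k-3}$. Since $Z_k=B(D-\Lambda^ky_{k-1})$, it follows that
$$\frac D{\Lambda^k}=A_{k-1}v+O(m^{-15}),\qquad\frac{Z_k}{\Lambda^k}=r_k+BA_{k-1}(v-1)+O(m^{-11}).\tag{8}$$
For $v\le2$, equation (5) now gives $f_{k,j}/\Lambda^k=v-1+O(m^{-11})$, uniformly in $j$.

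Pool $k$ still has a silent neuron. Let $s_k$ be the first time at which the potential of such a neuron vanishes. At that time $v=1+O(m^{-11})$, so (8) gives
$$D/\Lambda^k=A_{k-1}+O(m^{-9}),\qquad Z_k/\Lambda^k=r_k+O(m^{-5}).$$
Substituting these into $f_{k,j}=0$ proves (7). With $\tilde r=Z_k/\Theta_k=r_k+O(m^{-5})$, the part of (5) that depends on $j$ is
$$\eta^2\Theta_k\left(\tilde r^2-(j-\tilde r)^2\right).$$
Hence the silent neurons that reach zero are exactly those with labels closest to $\tilde r$.

It remains to exclude spikes in the other pools on $[s_{k-1},s_k]$. Their silent neurons have negative potential at $s_{k-1}$, and these potentials are affine on the interval. In pool $k-1$, the slope of $f_{k-1,j}$ is
$$-\eta A_{k-1}-\eta(1-2j\eta)B(A_{k-1}+\Lambda^3)<0.$$
In pool $k+1$, at time $s_k$, we have $\Theta_{k+1}=\theta_{k-2}$ and $Z_{k+1}=B(D-\Lambda^{k+1}y_k)=O(m^8\Lambda^{k+1})$. Therefore
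$$f_{k+1,j}(s_k)=-\Lambda^{k+1}\left(1+O(m^{-9})\right)<0.$$
Neither pool fires on the interval. ∎

**Nested intervals.** Call $a=(a_1,\dots,a_{3m})$ *admissible* if its entries in each residue class modulo $3$ form a permutation of $1,\dots,m$. There are $(m!)^3$ admissible sequences. For each, define
$$I_0=[0,1],\qquad I_k=\{x\in I_{k-1}:|r_k(x)-a_k|\le1/4\}.$$
We claim that $I_k$ is a closed interval of $(k+1)$-good inputs whose first spikes have labels $a_1,\dots,a_k$. We also claim that $r_{k+1}$ is affine on $I_k$, with range containing $[0,m+1]$. For $k=0$, this follows from $r_1=Bx$.

Assume the claim for $k-1$. Then $I_k$ is a closed interval on which $r_k$ has range $[a_k-\frac14,a_k+\frac14]$. By admissibility, the neuron with label $a_k$ in pool $k$ is still silent. By Lemma 3, it alone fires next. Its spike time solves a linear equation whose slope does not depend on $x$, so $s_k$ and $r_{k+1}$ are affine on $I_k$. By (7),
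$$r_{k+1}=B(a_k-r_k)+O(1/m).$$
Thus $|r_{k+1}|\le B$ on $I_k$, and its range contains $[-B/5,B/5]\supseteq[0,m+1]$. This proves the claim. Different admissible sequences give disjoint intervals $I_{3m}$, as the first entry in which they differ shows.

**The output.** On $I_{3m}$, apply Lemma 3 with $k=3m+1$. The only silent pool neuron is the output. Its spike time $s_k$ is affine in $x$, and (6) and (7) give
$$s_k-\Lambda^k=\Lambda^{k-1}\left(r_k+O(m^3)\right).$$
Since $r_k$ covers $[-m^4/5,m^4/5]$, this expression changes sign on $I_{3m}$.

So on each of $(m!)^3$ disjoint intervals, $T_{\rm out}$ is a non-constant affine function that attains the value $3+\Lambda^{3m+1}$. Such a function attains each value only once, so these functions are pairwise different. By Lemma 1, the network has at least $(m!)^3$ causal pieces.

Finally, take $m=\lfloor n/3\rfloor-1$ and add unconnected neurons as needed. Then
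$$(m!)^3\ge\frac{(3m)!}{3^{3m}}\ge\frac{(n-5)!}{3^n}.$$
Further inputs can be left unconnected. Together with (2), this proves the theorem. ∎

#### A.2.2 Proof of Theorem 2

**Recording firing orders in a grid.** Fix a feedforward network. Number its $N=n+d$ nodes in feedforward order, with the inputs first, and write $X=(T_1,\dots,T_d)\in(0,\infty)^d$.

Define an array $\chi_X$ on the grid $\{1,\dots,N\}^2$ as follows. If node $i$ fires, put
$$h_i=1+\#\{j<i:T_j<T_i\}.$$
Mark the cell $(i,h_i)$ with $2$ if $T_i=T_j$ for some $j<i$, and with $1$ otherwise. All other cells contain $0$. There are at most $N$ marks.

Let $L_0$ be the empty list. Obtain $L_i$ from $L_{i-1}$ by inserting node $i$ at position $h_i$ if it fires. Each list is sorted by spike time, and a mark $2$ indicates a tie with the next entry at the moment of insertion. Hence $\chi_X$ determines the firing order, and it suffices to count arrays.

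Order the cells coordinatewise. For a set $Q$ of cells, let ${\downarrow}Q$ be the set of cells that are less than or equal to some cell of $Q$.

> **Lemma 4 (Convexity).** For every cell $c$, the set of inputs $X$ with prescribed values of $\chi_X$ on ${\downarrow}c$ is convex.

*Proof.* Fix $h$, and let $K_i$ be the set of inputs with the prescribed values on ${\downarrow}(i,h)$. We show by induction that $K_i$ is convex, that the first $h$ entries of $L_i$ (all entries, if there are fewer) are the same throughout $K_i$, and that their spike times are linear on $K_i$. The case $i=0$ is trivial.

Let $j_1,\dots,j_k$, with $k\le h$, be these entries for $L_{i-1}$, and let $S_1\le\dots\le S_k$ be their spike times. If $i$ is an input, set $f_l=S_l-T_i$. If $i$ is a neuron, set
$$f_l=F_i(S_l)=\sum_{a<l}W_{ij_a}(S_l-S_a)-S_l.$$
The second equality uses that the network is feedforward. In both cases, $f_l$ is linear on $K_{i-1}$.

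The potential of a neuron is negative up to $S_1$ and affine between consecutive $S_l$. Thus, for inputs and neurons alike, $T_i>S_l$ holds exactly when $f_1,\dots,f_l<0$. For $l\le k$, the cell $(i,l)$ therefore has

- mark $1$ exactly when $f_1,\dots,f_{l-1}<0$ and $f_l>0$;
- mark $2$ exactly when $f_1,\dots,f_{l-1}<0$ and $f_l=0$.

The remaining case is $f_1,\dots,f_k<0$. If $k=h$, none of the cells $(i,1),\dots,(i,h)$ is then marked. If $k<h$, the list $L_{i-1}$ has no further entries. Node $i$ then gets mark $1$ at $(i,k+1)$ if it is an input or if $\sum_aW_{ij_a}>1$, and it is silent otherwise. This alternative does not depend on $X$.

In every case, $K_i$ is empty or is cut out of $K_{i-1}$ by linear equations and inequalities. The prescribed marks determine the first $h$ entries of $L_i$. If node $i$ is among them, its spike time is an input coordinate or is linear by (3). ∎

**Witness points.** Let $\mathcal X$ be a finite set containing one input for each array that occurs. For such an array $\omega$ and a set $Q$ of cells, put
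$$P_\omega(Q)=\operatorname{conv}\mathcal X\ \cap\ \bigcap_{c\in Q}\operatorname{conv}\{X\in\mathcal X:\chi_X=\omega\text{ on }{\downarrow}c\}.$$
This set is compact, convex and nonempty. Let $v_\omega(Q)$ be its lexicographically smallest point. It has three properties:

- **(a)** The point $v_\omega(Q)$ is determined by $Q$ and the values of $\omega$ on ${\downarrow}Q$.
- **(b)** The array of the input $v_\omega(Q)$ agrees with $\omega$ on ${\downarrow}Q$.
- **(c)** If $Q\subseteq R$, there is $A'\subseteq R\setminus Q$ with $|A'|\le d$ and $v_\omega(Q\cup A')=v_\omega(R)$.

Property (a) holds by definition, and (b) follows from Lemma 4. For (c), we use Helly's theorem: a finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection.

Let $U$ be the convex set of points in $P_\omega(Q)$ that are lexicographically smaller than $v_\omega(R)$. The family consisting of $U$ and the sets $P_\omega(\{c\})$, for $c\in R\setminus Q$, has empty intersection. The subfamily given by Helly's theorem must contain $U$, because all other members contain $v_\omega(R)$. Its remaining members give $A'$.

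**Encoding an array.** A *band* of height $s$ is a set $J=\{(i,h):a<i+h\le a+s\}$. Write $J^-=\{(i,h):i+h\le a\}$. For $A\subseteq J$ with $|A|\le d$, consider the following task for a decoder who knows the network and $\mathcal X$:

> *Task $(J,A)$:* given $\omega$ on ${\downarrow}A\cap J^-$, recover $\omega$ on ${\downarrow}A$.

For $s\ge2$, we have
$$|{\downarrow}A\cap J|\le d\,s(s+1)/2<ds^2.\tag{9}$$
We describe a message that solves the task when $s=d2^l$.

If $s=d$, the message lists the entries of $\omega$ on ${\downarrow}A\cap J$ in a fixed order, padded with zeros to length $d^3$.

If $s>d$, split $J$ into a lower band $J_1$ and an upper band $J_2$ of equal height. Put
$$Q={\downarrow}A\cap J^-,\qquad R={\downarrow}A\cap(J^-\cup J_1).$$
Both sets are closed downwards. The decoder proceeds in four steps.

1. Read from the message a set $A'\subseteq R\setminus Q$ as in (c). By (9), there are at most $(ds^2)^d$ choices.
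2. Solve the task $(J_1,A')$ recursively. Its data are known, since ${\downarrow}A'\cap J^-\subseteq Q$.
3. Compute $v_\omega(R)=v_\omega(Q\cup A')$, which is possible by (a). By (b), running the network on this input reveals $\omega$ on all of $R$.
4. Solve the task $(J_2,A\cap J_2)$ recursively. Its data lie in $R$.

This completes the task, because ${\downarrow}A=R\cup{\downarrow}(A\cap J_2)$.

**Counting messages.** Choose $H=d2^k$ with $2N\le H<4N$. The task with $J=\{0<i+h\le H\}$ and $A=\{(N,N)\}$ needs no data and recovers the whole array.

The recursion visits $H/(d2^l)$ bands of height $d2^l$. The number of choices in all instances of step 1 is therefore at most
$$\prod_{l\ge1}(d^34^l)^{H/2^l}=(16d^3)^H\le(16d^3)^{4N}.$$
The bands of height $d$ are disjoint. Their messages together form a string over $\{0,1,2\}$ of length $Hd^2\le4Nd^2$, with at most $N$ nonzero entries. The number of such strings is at most
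$$2^N\sum_{i\le N}\binom{4Nd^2}{i}\le(8ed^2)^N.$$
Hence there are at most $(2^{19}e\,d^{14})^N\le(3d)^{14N}$ arrays. This proves the upper bound.

**The lower bound.** We build a block of two layers of width $d$ with positive weights. Let $U$ be a permutation-invariant open neighbourhood of a point $(c,\dots,c)$, with $c>0$. Choose $X^*\in U$ and numbers $Y_k^*$ with
$$0<X_1^*<Y_1^*<X_2^*<\dots<X_d^*<Y_d^*.$$
Give neuron $k$ of the first layer equal weights from all inputs, scaled so that it fires at $Y_k^*$ on input $X^*$. This layer is invariant under permutations of its inputs. Near $X^*$, equation (3) shows that it is an invertible triangular linear map.

For the second layer, take an invertible positive matrix. Scale its rows so that all neurons fire at a common time $c'>Y_d^*$ on input $Y^*$. Near $Y^*$, this layer is also linear and invertible.

Consequently, there are $d!$ disjoint open subsets of $U$ that the block maps onto one and the same permutation-invariant neighbourhood of $(c',\dots,c')$. They have different tuples of first-layer causal sets.

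Iterate this construction $\lfloor(n-1)/(2d)\rfloor$ times, and add an output neuron that fires after the whole last layer. In each layer, some neuron has the entire preceding layer as its causal set. All neurons therefore belong to the causal subnetwork, and each block multiplies the number of pieces by $d!$. The final assertion of the theorem follows from $d!\ge d^{d/2}$. ∎

#### A.2.3 Proof of Theorem 3

**Lower bounds on the error.** Suppose a network has $p$ causal pieces and error $\varepsilon\le\tau$. For almost every $x\in[0,1]$,
$$\left|T_{\rm out}/4-(1+x)^2\right|\le4(e^{\varepsilon/\tau}-1)\le8\varepsilon/\tau.$$
On each piece where the output fires, $(1+x)^2-T_{\rm out}/4$ is a monic quadratic in $x$, by Lemma 1. Completing the square shows that a monic quadratic has absolute value at most $\delta$ on a set of measure at most $2\sqrt{2\delta}$. Summing over the pieces gives $1\le8p\sqrt{\varepsilon/\tau}$, that is,
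$$\varepsilon\ge\frac{\tau}{64p^2}.$$
This argument does not require the pieces to be connected. By (2) and Theorem 2, we obtain $E_{\rm rec}(n)\ge\tau e^{-O(n\ln n)}$ and $E_{\rm ff}(n)\ge\tau e^{-O(n)}$.

**The output neuron.** Both constructions below produce a number $S\ge0$ that approximates $x^2$ and is given, for $T\ge3$, by an expression of the form (4). The output neuron has window $[3,\infty)$ and potential $T-4(1+2x+S)$. It fires at $4(1+2x+S)$. Since $\ln$ is $1$-Lipschitz on $[1,\infty)$,
$$|\Phi-g|\le\tau|S-x^2|.\tag{10}$$
Including its clocks, the output takes three neurons.

**The feedforward construction.** Let $\xi_0=x$ and $\xi_k=1-2|\xi_{k-1}-\frac12|$. Yarotsky [10] shows that
$$S=x-\sum_{k=1}^m4^{-k}\xi_k$$
is the piecewise linear interpolant of $x^2$ at the multiples of $2^{-m}$. Hence $0\le S-x^2\le4^{-m-1}$.

Choose $m$ successive disjoint windows in $[2,3)$, each with an increasing affine coordinate $\sigma\in[-1,1]$. Neuron $k$ uses the $k$-th window and has potential
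$$\max(\sigma,2\sigma)-w,\qquad w=\xi_{k-1}-\tfrac12.$$
It fires at $\sigma_k=\min(w,w/2)$, so $\xi_k=1-6w+8\sigma_k$.

By induction, $\xi_k$ is affine in $x$ and the first $k$ spike times. As $T_j=T-(T-T_j)_+$ for $T\ge T_j$, each of these potentials has the form (4), and so does $S$. The network is feedforward and has at most $5m+3$ neurons. By (10), $E_{\rm ff}(5m+3)\le\tau4^{-m-1}$.

**An expansion in base $m$.** For the recurrent construction, let $m\ge2$, and assume that $x$ is not a multiple of $m^{-m}$. This excludes finitely many inputs. Define
$$z_1=mx,\qquad a_k=\lfloor z_k\rfloor,\qquad z_{k+1}=m(z_k-a_k),\qquad y_k=2z_k-a_k.$$
For $k\le m$, the number $z_k$ lies in $(0,m)$ and is not an integer. Since $z_k^2-m^{-2}z_{k+1}^2=a_ky_k$, telescoping gives
$$0\le x^2-\sum_{k=1}^mm^{-2k}a_ky_k\le m^{-2m}.\tag{11}$$
The network computes one term of this sum per round.

**The recurrent network.** Use the time variable $s=(6m+6)(T-2)$. Round $k\in\{1,\dots,m\}$ has three windows:

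- the *selection window* $[6k,6k+1]$;
- the *product window* $[6k+2,6k+3]$, with midpoint $b_k$;
- the *update window* $[6k+4,6k+5]$, with midpoint $c_k$.

Within a window, $\sigma\in[-\frac12,\frac12]$ denotes $s$ minus the midpoint. For a neuron $\mathsf N$ with spike time $s_{\mathsf N}$, write $\rho(\mathsf N)=(s-s_{\mathsf N})_+$.

There are $2m$ units. Unit $j$ consists of a detector $\mathsf D_j$, an echo $\mathsf E_j$, three multipliers $\mathsf M_j^0,\mathsf M_j^1,\mathsf M_j^2$ and an updater $\mathsf U_j$. A unit is *unused* as long as its detector has not fired.

The echo has weight $1$ from the reference and weight $6m+6$ from its detector. Its potential for $T\ge1$ is $\rho(\mathsf D_j)-1$. It therefore fires one time unit after the detector, and stays silent if the detector does. Define the signals
$$e_j=\rho(\mathsf D_j)-\rho(\mathsf E_j),\qquad\alpha_j=\sum_{i<j}(1-e_i),\qquad\beta_j=(j-1)s-\sum_{i<j}\rho(\mathsf D_i),$$
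and, in round $k$,
$$z=mx+2m\Big(\sum_{l<k}(s-c_l)-\sum_j\rho(\mathsf U_j)\Big).$$
The flag $e_j$ is $0$ for an unused unit and $1$ after its echo. The number of unused units below $j$ is the *slope* of $\beta_j$. When no echo is pending, it is also the *value* of $\alpha_j$.

In round $k$, prescribe the following potentials.

| Neuron | Window | Potential |
|---|---|---|
| $\mathsf D_j$ | selection | $4m^2\sigma+jz-\sum_i(j-i)_+(1-e_i)-8m^2\left(\sum_ie_i-k+1\right)$ |
| $\mathsf M_j^0$ | product | $\kappa m^k\sigma+\beta_j-\Gamma(1-e_j)$ |
| $\mathsf M_j^1$ | product | $\kappa m^k\sigma+\beta_j-(2z-\alpha_j)-\Gamma(1-e_j)$ |
| $\mathsf M_j^2$ | product | $\kappa m^k\sigma-(2z-\alpha_j)-\Gamma(1-e_j)$ |
| $\mathsf U_j$ | update | $2m\sigma-(m-1)z+m\alpha_j-\Gamma(1-e_j)$ |

The coefficients of $x$ and of each $\rho(\mathsf N)$ do not depend on $k$. Lemma 2 therefore realises these potentials with at most $9m$ clocks.

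For $0\le s\le6m+6$ and spike times $s_{\mathsf N}\ge0$, all the signals are bounded by a constant that depends only on $m$. We first choose $\kappa$ large, as specified below. We then choose $\Gamma$ so large that the multipliers and the updater of an unused unit have negative potential throughout their windows.

**One round.** Assume that in each earlier round the six neurons of exactly one unit have fired, and that $z=z_k$ at the start of round $k$. This holds for $k=1$. The signal $z$ then stays constant until the next updater fires.

*Selection.* Until a detector fires, an unused detector $\mathsf D_j$ has potential $4m^2\sigma+\phi_j$, where
$$\phi_j=jz_k-\sum_{i\text{ unused}}(j-i)_+,\qquad|\phi_j|<2m^2.$$
For $1\le j<2m$,
$$\phi_{j+1}-\phi_j=z_k-\#\{i\le j:i\text{ unused}\}.$$
Since $a_k<z_k<a_k+1$, the unique maximiser of $\phi_j$ is the $(a_k+1)$-th unused unit, which we call $j_k$. It exists because more than $m$ units are unused.

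The detector of unit $j_k$ fires first, in the interior of the window. For the rest of the window, $e_{j_k}$ has slope $1$. The potentials of the other unused detectors are negative at this spike, and afterwards have slope at most $4m^2+2m-8m^2<0$. So no other detector fires. In the two remaining windows, $e_{j_k}=1$, $\alpha_{j_k}=a_k$, and $\beta_{j_k}$ has slope $a_k$.

*Product.* For $\kappa$ large in terms of $m$, the three multipliers of unit $j_k$ fire in the interior of the product window. The potentials of the first two have the common slope $\kappa m^k+a_k$ and differ by $y_k$. Omitting the index $j_k$, we get
$$s_{\mathsf M^1}-s_{\mathsf M^0}=\frac{y_k}{\kappa m^k+a_k},\qquad s_{\mathsf M^2}-b_k=\frac{y_k}{\kappa m^k}.\tag{12}$$

*Update.* Until it fires, the updater of unit $j_k$ has potential $2m\sigma-(z_{k+1}-z_k)$. Since $|z_{k+1}-z_k|<m$, it fires in the interior of the window, at time $c_k+(z_{k+1}-z_k)/(2m)$. By the definition of $z$, round $k+1$ starts with $z=z_{k+1}$.

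Every other multiplier and updater has either fired already or is held below zero by $\Gamma$. This completes the induction. By the remark after Lemma 2, these are the actual spike times of the network.

**The error.** For $T\ge3$, all these spikes have occurred. The expression
$$S=\kappa^2\Big[\sum_{k=1}^m(s-b_k)+\sum_j\big(\rho(\mathsf M_j^1)-\rho(\mathsf M_j^0)-\rho(\mathsf M_j^2)\big)\Big]$$
has the form (4). By (12), it equals
$$S=\sum_{k=1}^m\frac{m^{-2k}a_ky_k}{1+a_k/(\kappa m^k)}\ge0.$$
As $\kappa\to\infty$, this converges to the sum in (11), uniformly in $x$. Choose $\kappa$ so that $|S-x^2|\le2m^{-2m}$.

The network has at most $12m+9m+3$ neurons, so (10) gives
$$E_{\rm rec}(21m+3)\le2\tau\,m^{-2m}.$$
Both $E_{\rm rec}$ and $E_{\rm ff}$ are non-increasing in $n$, since unconnected neurons can be added. The two constructions therefore match the lower bounds up to constant factors in the exponent. ∎
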